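\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\Pos}{\operatorname{Pos}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\claim}[2]{\par\medskip\noindent{\sc Claim #1.} \textit{#2}\par\smallskip}

\begin{document}
\title{\bf Limits of Convex Piecewise Linear\\ Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which convex vector optimization problems can be approximated by convex piecewise linear problems with the same variables and the same ordering cone $K$. The spaces are locally convex, and $K$ is a closed convex cone whose lineality space has finite codimension. A continuous mapping is shown to be a limit of piecewise linear $K$-convex mappings if and only if it satisfies an explicit family of linear second-order differential inequalities. In two or more variables, all continuous $K$-convex mappings satisfy them exactly when $K$ is simplicial modulo its lineality space. For a polyhedral cone and a smooth nondegenerate objective, the same inequalities are necessary and sufficient for approximating the efficient solution sets uniformly in the constraint set, even if the objective values need not be approximated.

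\medskip\noindent
{\bf Keywords} Piecewise linear vector optimization problem $\cdot$ $K$-function $\cdot$ Efficient solution set $\cdot$ Simplicial cone $\cdot$ Tensor product of cones
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be locally convex Hausdorff topological vector spaces. By a \textit{polyhedral convex set} we mean a finite intersection of closed half-spaces. Its intersection with a closed affine subspace is a \textit{generalized polyhedral convex set}. A mapping into $Y$ is \textit{piecewise linear} if its domain is covered by finitely many polyhedral convex sets, on each of which it agrees with a continuous affine mapping.

Throughout, $K\subset Y$ is a closed convex cone whose lineality space $\ell(K):=K\cap(-K)$ has finite codimension. This covers all polyhedral convex cones, as well as all closed convex cones in finite-dimensional spaces. Let $D\subset X$ be a nonempty convex set. A mapping $f:D\to Y$ is a \textit{$K$-function} (or is $K$-convex) on $D$ if
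$$(1-\lambda)f(x)+\lambda f(x')-f((1-\lambda)x+\lambda x')\in K\qquad(x,x'\in D,\ 0\le\lambda\le1).$$
In this case the vector optimization problem
$${\rm (VP)}\qquad\quad {\rm Min}_K\{f(x)\mid x\in D\}$$
is called \textit{convex}. Its \textit{efficient solution set} $\Sol(f,D)$ consists of the points $u\in D$ for which no $x\in D$ satisfies $f(u)-f(x)\in K\setminus\ell(K)$. Using $\inte K$ in place of $K\setminus\ell(K)$ gives the \textit{weakly efficient solution set} $\Sol^w(f,D)$.

The solution sets of piecewise linear problems in normed spaces were described by Zheng and Yang \cite{ZY08} and by Yang and Yen \cite{YY10}. Luan \cite{Luan} extended their results to locally convex spaces. He showed that if $f$ is a piecewise linear $K$-function, $D$ is generalized polyhedral convex and $K$ is any polyhedral convex cone different from $Y$, then both solution sets are finite unions of generalized polyhedral convex sets and are connected by line segments. Piecewise linear constraints were treated later in \cite{ZY20}.

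One reason to study piecewise linear problems is that they serve as models of nonlinear ones. This leads to a question which, as far as we know, has not been considered: \textit{which convex problems are limits of convex piecewise linear problems?} For $K=\R^q_+$ all continuous ones are, since each component can be approximated by a maximum of affine functions. For other cones the scalarizations of $f$ are tied by linear relations, and these cannot always be preserved. For instance, the four convex functions in the parallelogram law
\begin{equation}\label{par}
2x_1^2+2x_2^2=(x_1+x_2)^2+(x_1-x_2)^2
\end{equation}
cannot be approximated within $0.07$ on the unit disc by convex piecewise linear functions satisfying $g_1+g_2=g_3+g_4$, however many pieces are used (Example~\ref{ex1}).

Two results on scalar functions are related to this phenomenon. Chon\'e and Le Meur \cite{CL01} showed that convex finite element functions need not be dense among convex functions when the directions of the mesh are restricted. Ambrosio, Brena and Conti \cite{ABC23}, completing work in \cite{AABU24}, proved that piecewise linear functions are dense in energy for the Hessian variation measured in the nuclear norm; this fails for the other Schatten norms. In both cases the obstruction is that the Hessian of a piecewise linear function is made of rank-one matrices. Our necessary condition starts from the same observation, but it holds for all meshes and already for pointwise convergence.

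On the algebraic side we rely on the theorem of Aubrun, Lami, Palazuelos and Pl\'avala \cite{ALPP21} on tensor products of cones. For quadratic mappings, our question reduces quickly to the comparison of two such products. The main work lies in two other steps. The first is to construct approximations when the second derivative is not constant. Here we borrow from Nash \cite{Nash54} the idea of splitting a field of quadratic forms into finitely many squares and adding a rapidly oscillating term for each, with integer directions as in Motzkin and Wasow \cite{MW53}. The second is to recover the obstruction from the solution sets alone.

Section 2 introduces the class of $K$-separable mappings. In Section 3 we prove that it is the closure of the set of piecewise linear $K$-functions, and we find the cones for which it contains all continuous $K$-functions. Section 4 shows that $K$-separability also governs the approximation of the solution sets. Each of Sections 3 and 4 ends with examples.

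\section{Preliminaries}

Let $K^*$ be the cone of continuous linear functionals on $Y$ that are nonnegative on $K$. A mapping $f$ is a $K$-function if and only if $\mu\circ f$ is convex for every $\mu\in K^*$. A closed convex cone in a finite-dimensional space is \textit{proper} if it is pointed and has nonempty interior. It is \textit{simplicial} if it is generated by linearly independent vectors.

Put $Y_0=\ell(K)$. Choose a complement $W$ of $Y_0$, set $K_1=K\cap W$ and $Y_1=K_1-K_1$, and choose a complement $Y_2$ of $Y_1$ in $W$. Then
\begin{equation}\label{dec}
Y=Y_0\oplus Y_1\oplus Y_2,\qquad K=Y_0+K_1,
\end{equation}
the three projections are continuous, and $K_1$ is a proper cone in the finite-dimensional space $Y_1$. Writing $f=f_0+f_1+f_2$ accordingly, we see that $f$ is a $K$-function on $D$ if and only if $f_1$ is a $K_1$-function and $f_2$ is affine on $D$.

Let $\Sym^n$ denote the real symmetric $n\times n$ matrices and $\Sym^n_+$ the positive semidefinite ones.

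\begin{definition}\label{def}
A \textit{$K$-test of order $n$} is a continuous linear mapping $\Phi:Y\to\Sym^n$ with $\Phi(K)\subset\Sym^n_+$. For a continuous mapping $F$ from an open set $U\subset\R^n$ to $Y$, consider the distribution
$$L_\Phi F:=\sum_{i,j=1}^n\partial_i\partial_j(\Phi\circ F)_{ij}.$$
A continuous mapping $f:D\to Y$ is \textit{$K$-separable} on $D$ if $L_\Phi(f\circ A)\ge0$ on $U$ for every $n\ge1$, every $K$-test $\Phi$ of order $n$, every open $U\subset\R^n$, and every injective affine $A:\R^n\to X$ with $A(U)\subset D$.
\end{definition}

\begin{remark}\label{rem1}
The conditions with $n=1$ say exactly that $f$ is a $K$-function. The inequality $L_\Phi F\ge0$ is local, and it is preserved by mollification and by locally uniform limits. Every $K$-test vanishes on $Y_0$, and every $K_1$-test extends by zero to a $K$-test. Hence a continuous $K$-function $f$ is $K$-separable if and only if $f_1$ is $K_1$-separable.
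\end{remark}

Let $g$ be piecewise linear on an open convex set $U\subset\R^n$. Take a finite family $\mathcal H$ of hyperplanes such that $g$ is affine on each component of $U\setminus\bigcup\mathcal H$. Call $z\in U$ a \textit{wall point} if it lies on exactly one $H\in\mathcal H$. If $a$ is a unit normal of $H$, there is a unique vector $[g](z)\in Y$, the \textit{jump} of $g$ at $z$, such that
$$x\mapsto g(x)-\max\{\langle a,x-z\rangle,0\}\,[g](z)$$
is affine near $z$. The jump is linear in $g$, does not depend on the sign of $a$, and takes finitely many values. When several mappings are involved, we use one family $\mathcal H$ for all of them.

\begin{lemma}\label{jump}
The mapping $g$ is a $K$-function on $U$ if and only if all its jumps belong to $K$. In that case $L_\Phi g\ge0$ on $U$ for every $K$-test $\Phi$ of order $n$.
\end{lemma}

\begin{proof}
For small $t>0$ one has $g(z+ta)+g(z-ta)-2g(z)=t[g](z)$, so the jumps of a $K$-function lie in $K$. Conversely, let the jumps lie in $K$ and let $\mu\in K^*$. The slope of $\mu\circ g$ is nondecreasing along every segment that meets $\bigcup\mathcal H$ transversally and only at wall points. Such segments are dense, so $\mu\circ g$ is convex.

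Across $H\in\mathcal H$, with unit normal $a_H$, the piecewise constant mapping $\partial_jg$ changes by $(a_H)_j[g]$. Therefore
$$L_\Phi g=\sum_{H\in\mathcal H}\langle\Phi([g])a_H,a_H\rangle\,\sigma_H,$$
where $\sigma_H$ is the surface measure on $H\cap U$. Each term is nonnegative.
\end{proof}

For the rest of this section let $Y$ be finite-dimensional and $K$ proper. The homogeneous quadratic mappings $Q(\xi)=\sum_{i,j}\xi_i\xi_jQ_{ij}$ from $\R^n$ to $Y$, where $Q_{ij}=Q_{ji}$, form the space $\Sym^n\otimes Y$. It contains the convex cones
$$\Sep_n(K):=\Big\{\sum_{l=1}^m\langle a_l,\cdot\rangle^2v_l\ \Big|\ m\ge1,\ a_l\in\R^n,\ v_l\in K\Big\}\ \subset\ \Pos_n(K):=\{Q\mid Q(\R^n)\subset K\}.$$
These are the minimal and the maximal tensor products of $\Sym^n_+$ and $K$. Elements of the former are customarily called separable, which explains our terminology. For a $C^2$ mapping $F$ we write $F''(x)$ for the quadratic mapping with coefficients $\partial_i\partial_jF(x)$. On an open convex set, $F$ is a $K$-function if and only if $F''(x)\in\Pos_n(K)$ for all $x$.

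\begin{lemma}\label{sep}
The cone $\Sep_n(K)$ is closed, and $|\cdot|^2e$ is an interior point of it for each $e\in\inte K$. A $C^2$ mapping $F:U\to Y$ satisfies $L_\Phi F\ge0$ for all $K$-tests of order $n$ if and only if $F''(x)\in\Sep_n(K)$ for all $x\in U$.
\end{lemma}

\begin{proof}
Every linear functional on $\Sym^n\otimes Y$ has the form $\langle\Phi,Q\rangle=\sum_{i,j}\Phi(Q_{ij})_{ij}$ for some linear $\Phi:Y\to\Sym^n$. Its value at $\langle a,\cdot\rangle^2v$ is $\langle\Phi(v)a,a\rangle$. Thus the dual cone of $\Sep_n(K)$ consists of the $K$-tests.

The cone $\Sep_n(K)$ is generated by the compact set of mappings $\langle a,\cdot\rangle^2v$ with $v\in K$ and $|a|=|v|=1$. If $\mu\in\inte K^*$, the test $y\mapsto\mu(y)I$ is positive on this set, so the cone is closed. If $\Phi$ is a nonzero test, then $\operatorname{tr}\Phi(\cdot)$ is a nonzero element of $K^*$, so $\langle\Phi,|\cdot|^2e\rangle=\operatorname{tr}\Phi(e)>0$. Hence $|\cdot|^2e$ is an interior point. The last assertion follows from $L_\Phi F(x)=\langle\Phi,F''(x)\rangle$ and the bipolar theorem.
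\end{proof}

\begin{lemma}\label{alpp}{\rm (See \cite[Theorem A]{ALPP21})}
The minimal and maximal tensor products of two finite-dimensional proper cones coincide if and only if one of the cones is simplicial. In particular, for $n\ge2$, one has $\Sep_n(K)=\Pos_n(K)$ if and only if $K$ is simplicial.
\end{lemma}

\section{Approximation of the Objective Function}

Our first theorem describes the closure of the set of piecewise linear $K$-functions, in the general setting of the Introduction.

\begin{theorem}\label{main}
For a continuous mapping $f:D\to Y$, the following are equivalent:
\begin{description}
\item{\rm (a)} $f$ is $K$-separable on $D$.
\item{\rm (b)} For every finite set $C\subset D$ and every neighborhood $V$ of $0$ in $Y$, there is a piecewise linear $g:X\to Y$ which is a $K$-function on $D$ and satisfies $(f-g)(C)\subset V$.
\item{\rm (c)} For every compact set $C\subset D$ with finite-dimensional affine hull and every neighborhood $V$ of $0$ in $Y$, there is a piecewise linear $K$-function $g$ on $X$ with $(f-g)(C)\subset V$.
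\end{description}
\end{theorem}

Two lemmas prepare the proof. The first contains the construction.

\begin{lemma}\label{constr}
Let $K$ be a proper cone in a finite-dimensional space $Y$, and let $P\subset\R^n$ be a polytope with nonempty interior. Suppose that $F$ is $C^2$ near $P$ and $F''(x)\in\inte\Sep_n(K)$ for all $x\in P$. Then, for all small $h>0$, there is a piecewise linear $K$-function $g_h$ on $P$ with $O(h^{-n})$ pieces and $\max_P|F-g_h|=O(h^2)$.
\end{lemma}

\begin{proof}
Fix $e\in\inte K$ and a compact convex neighborhood $P'$ of $P$ on which the hypotheses still hold. For a finite set $\mathcal A\subset\Z^n\setminus\{0\}$, put $C_{\mathcal A}=\{\sum_{a\in\mathcal A}\langle a,\cdot\rangle^2v_a\mid v_a\in K\}$.

\claim{1}{There is a set $\mathcal A$ containing the coordinate vectors such that $F''(P')\subset\inte C_{\mathcal A}$.}

The convex cones $C_{\mathcal A}$ increase with $\mathcal A$. Their union is dense in $\Sep_n(K)$, because rational directions are dense. So each point of $\inte\Sep_n(K)$ is interior to a simplex whose vertices lie in some $C_{\mathcal A}$. The claim follows from the compactness of $F''(P')$.

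\medskip
The hyperplanes $\langle a,x\rangle=k$, with $a\in\mathcal A$ and $k\in\Z$, cut $\R^n$ into a $\Z^n$-periodic complex of rational polytopes. Let $\mathcal T$ be its barycentric subdivision, the center of a face being the mean of its vertices. This triangulation has rational vertices and, up to integer translations, finitely many simplices. Hence there is a finite set $\mathcal B$, with $\mathcal A\subset\mathcal B\subset\Z^n\setminus\{0\}$, such that every $(n-1)$-simplex of $\mathcal T$ lies in a hyperplane $\langle b,x\rangle=k$ with $b\in\mathcal B$ and $k\in\Z$.

Let $p$ interpolate $t^2/2$ linearly between consecutive integers. Then $p$ is convex, its slope increases by $1$ at each integer, and $\beta(t):=p(t)-t^2/2$ lies in $[0,1/8]$. Put
$$s(x)=\frac12\sum_{b\in\mathcal B}\langle b,x\rangle^2,\qquad s_h(x)=h^2\sum_{b\in\mathcal B}p\big(\langle b,x\rangle/h\big).$$
Fix $\delta>0$ so small that $G:=F-\delta s\,e$ still satisfies $G''(P')\subset\inte C_{\mathcal A}$. There are continuous mappings $v_a:P'\to K$ with
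\begin{equation}\label{split}
G''(x)=\sum_{a\in\mathcal A}\langle a,\cdot\rangle^2v_a(x)\qquad(x\in P').
\end{equation}
Indeed, near each point such mappings are obtained from the barycentric coordinates of $G''(x)$ in a simplex contained in $C_{\mathcal A}$, and a partition of unity glues the local choices.

Let $I_h$ denote affine interpolation on the simplices of $h\mathcal T$. For small $h$, all simplices meeting $P$ lie in $P'$, and we define
$$G_h(x)=G(x)+h^2\sum_{a\in\mathcal A}\beta\big(\langle a,x\rangle/h\big)v_a(x),\qquad g_h=I_hG_h+\delta s_h\,e.$$
Each of $G_h-G$, $I_hG-G$ and $s_h-s$ is $O(h^2)$, so $g_h-F=O(h^2)$ on $P$. Let $\mathcal H$ consist of the hyperplanes $\langle b,x\rangle=kh$, with $b\in\mathcal B$ and $k\in\Z$, that meet $P$. There are $O(1/h)$ of them. They cut $P$ into $O(h^{-n})$ cells, and $g_h$ is affine on each cell. By Lemma~\ref{jump} and continuity, it remains to prove the following.

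\claim{2}{For small $h$, one has $[g_h](z)\in K$ at every wall point $z\in\inte P$.}

If $z$ is interior to an $n$-simplex of $h\mathcal T$, then $[g_h](z)=\delta[s_h](z)e\in K$, since $s_h$ is convex. Otherwise $z$ lies on an $(n-1)$-simplex. Freeze the coefficients at $z$ by setting
$$G_{h,z}(x)=G(z)+G'(z)(x-z)+\sum_{a\in\mathcal A}\Big(\tfrac12\langle a,x-z\rangle^2+h^2\beta\big(\langle a,x\rangle/h\big)\Big)v_a(z).$$
The coefficient of $v_a(z)$ differs from $h^2p(\langle a,x\rangle/h)$ by an affine function of $x$. Hence $G_{h,z}$ is a $K$-function which is affine on every simplex of $h\mathcal T$. In particular, $I_hG_{h,z}=G_{h,z}$ and $[G_{h,z}](z)\in K$.

By \eqref{split}, Taylor's formula and the uniform continuity of the $v_a$, the difference $E:=G_h-G_{h,z}$ is $o(h^2)$ on the simplices containing $z$, uniformly in $z$. Since $\mathcal T$ has finitely many simplices up to translation, the derivative of $I_hE$ on these simplices is $o(h)$. Thus $[I_hE](z)=o(h)$ uniformly in $z$.

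On the other hand, $z$ lies on a hyperplane $\langle b,x\rangle=kh$ with $b\in\mathcal B$, so $[s_h](z)\ge h|b|\ge h$. Now write
$$[g_h](z)=[G_{h,z}](z)+\delta\big([s_h](z)-h\big)e+h\big(\delta e+h^{-1}[I_hE](z)\big).$$
The first two terms belong to $K$. So does the third for all small $h$, independently of $z$, because $\delta e\in\inte K$.
\end{proof}

\begin{lemma}\label{ext}
Let $P\subset\R^n$ be a polytope with nonempty interior. Every piecewise linear $g:P\to Y$ has a piecewise linear extension to $\R^n$. If $\inte K\ne\emptyset$ and $g$ is a $K$-function, the extension can be chosen to be a $K$-function.
\end{lemma}

\begin{proof}
Assume $0\in\inte P$ and let $\gamma$ be the gauge of $P$. Put $\hat g=g$ on $P$ and $\hat g(x)=\gamma(x)g(x/\gamma(x))$ outside $P$. Over a piece on which $g(x)=Tx+b$, this equals $Tx+\gamma(x)b$, so $\hat g$ is piecewise linear.

Now let $g$ be a $K$-function and $e\in\inte K$. The space is divided into the regions $P$ and $\{tx\mid t\ge1,\ x\in\Gamma\}$, where $\Gamma$ runs over the facets of $P$. On a region of the second kind $\gamma$ is linear and, for $\mu\in K^*$, the function $\mu\circ\hat g$ is the perspective of a convex function. So $\hat g$ is a $K$-function on every region.

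The convex function $\psi=\max\{\gamma-1,0\}$ is given by different affine functions on different regions. Hence it has a positive jump at every wall point that is not interior to a region. As the jumps take finitely many values, all jumps of $\hat g+M\psi e$ lie in $K$ when $M$ is large. By Lemma~\ref{jump}, this mapping is the required extension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Clearly (c) implies (b).

\claim{1}{Property {\rm (b)} implies {\rm (a)}.}

Take $\Phi$, $A$ and $U$ as in Definition~\ref{def}; we may assume that $U$ is a ball. The common kernel of the elements of $K^*$ is $Y_0$, so the annihilator of $Y_0$ has a basis $\mu_1,\dots,\mu_q$ in $K^*$. The entries of $\Phi$ are linear combinations of the $\mu_i$.

By (b), there are piecewise linear $K$-functions $g_k$ on $D$ such that $\mu_i\circ g_k\circ A\to\mu_i\circ f\circ A$ on a countable dense subset of $U$, for each $i$. Since these functions are convex and $f$ is continuous, the convergence is locally uniform on $U$ by \cite[Theorem 10.8]{Rock}. Lemma~\ref{jump} gives $L_\Phi(g_k\circ A)\ge0$, and hence $L_\Phi(f\circ A)\ge0$.

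\claim{2}{Property {\rm (a)} implies {\rm (c)}.}

We may replace $C$ by its convex hull and assume that it is not a point. Identify its affine hull with $\R^n$ so that $0\in\inte C$. By the Hahn--Banach theorem there is a continuous affine retraction of $X$ onto this affine hull. It therefore suffices to construct $g$ on $\R^n$.

For $t<1$ close to $1$, the mapping $x\mapsto f(tx)$ is uniformly close to $f$ on $C$, and it is $K$-separable on the open set $U=t^{-1}\inte C\supset C$. So we may assume that $f$ itself is $K$-separable on $U$. Choose a polytope $P$ with $C\subset P\subset U$, and split $f$ according to \eqref{dec}.

The part $f_2$ is affine and needs no approximation. Since $Y$ is locally convex, $f_0$ is uniformly approximated by its interpolants on fine triangulations of $P$. These extend to piecewise linear mappings $\R^n\to Y_0$ by Lemma~\ref{ext}. If $Y_1\ne\{0\}$, mollify $f_1$ and add $\eta|x|^2e$, where $e$ is an interior point of $K_1$ in $Y_1$ and $\eta>0$ is small. By Remark~\ref{rem1} and Lemma~\ref{sep}, the resulting mapping has its second derivatives on $P$ in $\inte\Sep_n(K_1)$. Lemmas~\ref{constr} and~\ref{ext} approximate it on $P$ by piecewise linear $K_1$-functions on $\R^n$. The sum of the three parts is the required $K$-function.
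\end{proof}

\begin{remark}
Suppose that $X$ carries a weak topology and $D$ is generalized polyhedral convex, as in the examples of \cite{Luan}. Then (a) gives the approximation in (c) on \textit{every} compact $C\subset D$. Indeed, let $D$ be cut out of a closed affine subspace $L$ by finitely many inequalities. By compactness there is a continuous linear $T:X\to\R^N$ such that $f(x)-f(x')\in V$ whenever $x\in C$, $x'\in D$ and $Tx=Tx'$. Include the functionals of those inequalities among the components of $T$. Choose an affine $S:\R^N\to L$ with $TS={\rm id}$ on $T(L)$. Then $ST(C)$ is a finite-dimensional compact subset of $D$. If $g$ is given by (c) for this set, then $(f-g\circ ST)(C)\subset V+V$.
\end{remark}

\begin{remark}
Lemma~\ref{constr} gives the error $O(m^{-2/n})$ with $m$ pieces. This order is optimal. For $\mu\in K^*\setminus\{0\}$ the function $\mu\circ F$ is strongly convex on $P$, so a convex piece on which the error is at most $\varepsilon$ has diameter $O(\sqrt\varepsilon)$.
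\end{remark}

\begin{remark}
The decomposition \eqref{split} cannot in general be integrated. That is, a $K$-separable mapping need not be an affine mapping plus a sum $\sum_l\varphi_lv_l$ with convex $\varphi_l$ and $v_l\in K$. To see this, let $K=\{y\in\R^4_+\mid y_1+y_2=y_3+y_4\}$ and consider the piecewise linear $K$-function
$$g(x)=\big(\max\{0,x_1,x_2\},\ -\min\{0,x_1,x_2\},\ \tfrac12|x_1|,\ \tfrac12|x_2|+\tfrac12|x_1-x_2|\big).$$
The cone $K$ is generated by the sums $e_i+e_j$ of coordinate vectors with $i\le2<j$. Such a representation would therefore give $g_3=\psi_1+\psi_2$, with $\psi_i$ and $g_i-\psi_i$ convex. Then $\psi_i$ equals $c_i|x_1|$ plus an affine function, with $c_i\ge0$. Since $g_1$ is affine near $(0,1)$ and $g_2$ is affine near $(0,-1)$, we get $c_1=c_2=0$, a contradiction.
\end{remark}

We can now say when every convex problem with a continuous objective is approximable.

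\begin{theorem}\label{dense}
Suppose that $D$ is not contained in a line. Then every continuous $K$-function on $D$ has the equivalent properties of Theorem~\ref{main} if and only if the cone $K_1\cong K/\ell(K)$ is simplicial.
\end{theorem}

By Remark~\ref{rem1} and Lemma~\ref{alpp}, this follows from the next lemma with both cones equal to $K_1$.

\begin{lemma}\label{two}
Let $K\subset K'$ be proper cones in a finite-dimensional space. Every continuous $K$-function on $D$ is $K'$-separable if and only if $\Pos_n(K)\subset\Sep_n(K')$ for all positive integers $n\le\dim D$.
\end{lemma}

\begin{proof}
Assume the inclusions. If $f$ is a continuous $K$-function and $A$ is as in Definition~\ref{def}, the mollifications of $f\circ A$ have their second derivatives in $\Pos_n(K)$. By Lemma~\ref{sep} they satisfy the inequalities for all $K'$-tests, and so does their limit $f\circ A$.

Conversely, let $Q\in\Pos_n(K)\setminus\Sep_n(K')$ with $n\le\dim D$. Choose an injective affine $A:\R^n\to X$ that maps an open ball into $D$, and a continuous affine $R:X\to\R^n$ with $R\circ A={\rm id}$. Then $Q\circ R$ is a continuous $K$-function, and by Lemma~\ref{sep} it is not $K'$-separable.
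\end{proof}

\begin{example}\label{ex1}
Let $K=\{(y_0,y_1,y_2)\in\R^3\mid|y_1|\le y_0,\ |y_2|\le y_0\}$ and
$$Q(x)=(x_1^2+x_2^2,\ x_1^2-x_2^2,\ 2x_1x_2),\qquad
\Phi(y)=\begin{pmatrix}\sqrt2y_0-y_1&-y_2\\-y_2&\sqrt2y_0+y_1\end{pmatrix}.$$
The functions $Q_0\pm Q_1$ and $Q_0\pm Q_2$ are the four terms of \eqref{par}, so $Q$ is a $K$-function. On $K$ the matrix $\Phi(y)$ has nonnegative trace and determinant, so $\Phi$ is a $K$-test. But $L_\Phi Q=4\sqrt2-8<0$.

To measure the gap, let $g$ be a piecewise linear $K$-function on the unit disc $B$, and put $\varphi=(1-|x|^2)^2$. This function is a limit in $W^{2,1}(B)$ of nonnegative test functions. Its integral over $B$ is $\pi/3$. The integrals of $|\Delta\varphi|$, $|\partial_1^2\varphi-\partial_2^2\varphi|$ and $|2\partial_1\partial_2\varphi|$ are $4\pi$, $8$ and $8$. Lemma~\ref{jump} yields
$$(8-4\sqrt2)\frac\pi3\le\int_B\sum_{i,j}\Phi(g-Q)_{ij}\,\partial_i\partial_j\varphi\le(4\sqrt2\pi+16)\max_B\|g-Q\|_\infty.$$
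Thus $\max_B\|g-Q\|_\infty>0.07$. Taking $g=\frac12(g_1+g_2,\,g_1-g_2,\,g_3-g_4)$ gives the statement made in the Introduction.

A similar computation applies to the cone $\Sym^2_+$ and the $\Sym^2_+$-function $f(x)=xx^\top$ on $\R^2$. The adjugate is a test $\Phi$, and $L_\Phi f=-2$. So $xx^\top$ is not a limit of piecewise linear $\Sym^2_+$-functions.
\end{example}

\begin{example}
Approximation becomes possible if the cone is widened enough. For $s\ge1$ let
$$K(s)=\{(t,y)\in\R\times\R^d\mid\|y\|_\infty\le st\},$$
and let $\dim D\ge2^{d-1}$ (possibly infinite). Then \textit{every continuous $K(1)$-function on $D$ is a pointwise limit of piecewise linear $K(s)$-functions if and only if $s\ge\sqrt d$.} By Theorem~\ref{main} and Lemma~\ref{two}, this amounts to the dilation constant of the cube found by Passer, Shalit and Solel \cite{PSS18}. We check its real form.

An element of $\Pos_n(K(1))$ is a tuple of symmetric matrices $(A_0,\dots,A_d)$ with $-A_0\preceq A_i\preceq A_0$. By closedness of $\Sep_n$ and a change of variables, assume $A_0=I$. For $\sigma\in\{\pm1\}^d$ put $G_\sigma=\frac12(I+d^{-1/2}\sum_i\sigma_iA_i)^2$. The mean $\bar G$ of these matrices is $\frac12(I+d^{-1}\sum_iA_i^2)\preceq I$, and the mean of $\sigma_iG_\sigma$ is $d^{-1/2}A_i$. So the tuple equals
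$$2^{-d}\sum_\sigma G_\sigma\otimes(1,\sqrt d\,\sigma)+(I-\bar G)\otimes(1,0)\in\Sep_n(K(\sqrt d)).$$
Conversely, take anticommuting real symmetric involutions $A_1,\dots,A_d$ of order $n=2^{d-1}$. Since $(\sum_iy_iA_i)^2=|y|^2I$, the mapping $\Phi(t,y)=s\sqrt d\,tI-\sum_iy_iA_i$ is a $K(s)$-test. Its pairing with $(I,A_1,\dots,A_d)$ is $n(s\sqrt d-d)$, which is negative for $s<\sqrt d$.
\end{example}

\section{Approximation of the Solution Sets}

Very different objectives can have the same solution sets. One might therefore hope to reproduce the solutions of a convex problem by a piecewise linear $K$-function which is far from $f$. We show that, for nondegenerate objectives, this freedom gains nothing.

In this section $K$ is polyhedral with nonempty interior. As the solution sets depend only on $f$ modulo $\ell(K)$, we take $Y=\R^q$ and $K$ proper. The Hausdorff distance is denoted by $d_H$.

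\begin{theorem}\label{sol}
Let $K\subset\R^q$ be a proper polyhedral cone, $B\subset\R^n$ a compact convex set with nonempty interior, and $f$ a $C^2$ mapping from a neighborhood of $B$ to $\R^q$. Suppose that $\mu\circ f$ is strictly convex on $B$ for each $\mu\in K^*\setminus\{0\}$, and that $f'(x)$ is surjective for $x$ in a dense subset of $B$. The following are equivalent:
\begin{description}
\item{\rm (a)} $f$ is $K$-separable on $B$.
\item{\rm (b)} For every $\varepsilon>0$ there is a piecewise linear $K$-function $g$ on $B$ such that
\begin{equation}\label{haus}
d_H\big(\Sol(f,D),\Sol(g,D)\big)\le\varepsilon
\end{equation}
for all nonempty closed convex sets $D\subset B$.
\item{\rm (c)} For every $\varepsilon>0$ there is a piecewise linear $K$-function $g$ on $B$ such that \eqref{haus} holds for all line segments $D\subset B$.
\end{description}
The same is true with $\Sol^w$ in place of $\Sol$.
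\end{theorem}

\begin{proof}
Write $K=\{y\mid\mu_j(y)\ge0,\ j=1,\dots,r\}$, with one inequality for each facet. No two of the $\mu_j$ are parallel.

We use two standard facts about a continuous $K$-function $g$ on a compact convex set $D$. Each weakly efficient solution minimizes $\mu\circ g$ for some unit vector $\mu\in K^*$, by separation. For each such $\mu$, every minimizer of $\mu\circ g$ is weakly efficient and at least one is efficient: minimize $\sum_j\mu_j\circ g$ over the minimizers.

Assume (a). By strict convexity and compactness, there is $\kappa>0$ such that
$$\mu\Big(\tfrac12f(x)+\tfrac12f(x')-f\big(\tfrac{x+x'}2\big)\Big)\ge\kappa$$
for all unit $\mu\in K^*$ and all $x,x'\in B$ with $|x-x'|\ge\varepsilon$. By Theorem~\ref{main}, choose $g$ with $|f-g|<\kappa$ on $B$. If $x$ minimizes $\mu\circ f$ and $x'$ minimizes $\mu\circ g$ on $D$, the left-hand side is at most $\frac12\mu(f(x')-f(x))<\kappa$. Hence $|x-x'|<\varepsilon$. With the two facts above, this proves (b) for both kinds of solutions. Clearly (b) implies (c).

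\medskip
Assume (c), and let $g_k$ correspond to $\varepsilon=1/k$. Put $\varphi_j=\mu_j\circ f$ and $u^k_j=\mu_j\circ g_k$; these functions are convex on $B$. Let $\Omega$ be the open dense set of points of $\inte B$ at which $f'$ is surjective. Let $N$ be a countable union of hyperplanes outside which every $g_k$ is locally affine.

Call $I\subset\{1,\dots,r\}$ a \textit{circuit} if $(\mu_j)_{j\in I}$ is a minimal linearly dependent family. It carries a unique linear relation up to a factor, and all coefficients of this relation are nonzero. Let $J_*$ be the union of the circuits. The \textit{blocks} are the classes of the equivalence relation on $J_*$ generated by membership in a common circuit. For a block $J$ put
$$Z_J=\{(\mu_j(y))_{j\in J}\mid y\in\R^q\},\qquad K_J=Z_J\cap\R^J_+,\qquad f_J=(\varphi_j)_{j\in J}.$$
Then $K_J$ is a proper cone in $Z_J$, and $\dim Z_J\ge2$. The relations of the circuits span all linear relations among the $\mu_j$. Hence $y\mapsto(\mu_j(y))_j$ gives identifications
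\begin{equation}\label{prod}
\R^q\cong\prod_JZ_J\times\R^{r-|J_*|},\qquad K\cong\prod_JK_J\times\R_+^{r-|J_*|}.
\end{equation}
If $J_*$ is empty, then $K$ is simplicial and (a) follows from Lemmas~\ref{alpp} and~\ref{two}. So let $J_*\ne\emptyset$. We shall show that, after rescaling, the blocks of $g_k$ converge locally to those of $f$.

\claim{1}{Suppose that $x_k\in\inte B\setminus N$ and $x_k\to x\in\Omega$ along a subsequence. Then, along a further subsequence, the gradients $\nabla u^k_j(x_k)$ are nonzero and there is a permutation $\pi$ of $\{1,\dots,r\}$ such that}
\begin{equation}\label{dir}
\frac{\nabla u^k_j(x_k)}{|\nabla u^k_j(x_k)|}\longrightarrow\frac{\nabla\varphi_{\pi(j)}(x)}{|\nabla\varphi_{\pi(j)}(x)|}\qquad(j=1,\dots,r).
\end{equation}

Let $K^\circ$ stand for $K\setminus\{0\}$ in the case of $\Sol$, and for $\inte K$ in the case of $\Sol^w$. We first show that, for each fixed $d\in\R^n$,
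\begin{align}
f'(x)d\in\inte K\ &\Longrightarrow\ g_k'(x_k)d\in K^\circ\ \text{ for large }k,\label{A}\\
f'(x)d\notin K\cup(-K)\ &\Longrightarrow\ g_k'(x_k)d\notin K^\circ\ \text{ for large }k.\label{B}
\end{align}
Put $D_k=[x_k-td,x_k+td]$. Here $t>0$ is so small that, for large $k$, $D_k\subset B$ and each $\langle\nabla\varphi_j,d\rangle$ which is nonzero at $x$ keeps its sign on $D_k$.

In the situation of \eqref{A}, the only solution for $f$ on $D_k$ is $x_k-td$. So, for large $k$, no solution for $g_k$ on $D_k$ lies in the half $[x_k,x_k+td]$. If $\langle\nabla u^k_j(x_k),d\rangle<0$ for some $j$, all minimizers of $u^k_j$ on $D_k$ lie in this half, and one of them is a solution. If $g_k'(x_k)d\in K\setminus K^\circ$, then $x_k$ is itself a solution: it minimizes all the $u^k_j$ on $D_k$ in the case of $\Sol$, and one of them in the case of $\Sol^w$. Both alternatives are excluded, which proves \eqref{A}.

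In the situation of \eqref{B}, one $\varphi_j$ increases strictly along $D_k$ and another decreases strictly. So every point of $D_k$ is a solution for $f$. If $g_k'(x_k)d\in K^\circ$, then convexity gives
$$g_k(x_k+\tau d)-g_k(x_k)\in\tau g_k'(x_k)d+K\subset K^\circ\qquad(0<\tau\le t).$$
The Hausdorff distance of the solution sets is then at least $t|d|$, which is impossible for large $k$. This proves \eqref{B}.

Pass to a subsequence along which the set $S=\{j\mid\nabla u^k_j(x_k)\ne0\}$ is constant and the normalized gradients converge to unit vectors $\nu_j$, $j\in S$. By \eqref{A}, $S$ is nonempty, and it contains all indices in the case of $\Sol^w$. Consider the cones
$$C=f'(x)^{-1}(K),\qquad C'=\{d\mid\langle\nu_j,d\rangle\ge0,\ j\in S\}.$$
From \eqref{A} we get $\inte C\subset C'$, so $C\subset C'$. Let $d\in\inte C'$. Then $\langle\nu_j,d\rangle>0$ for $j\in S$, so $g_k'(x_k)d\in K^\circ$ for large $k$. By \eqref{B}, $d\in C\cup(-C)$. Since $-d\notin C'$, we have $d\in C$. Thus $C'=C$. The cone $C$ has nonempty interior and exactly $r$ facets, with inner normals $\nabla\varphi_j(x)$. Each of these directions must occur among the at most $r$ vectors $\nu_j$, and the claim follows.

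\claim{2}{The permutation $\pi$ in Claim 1 permutes the dependent sets, the circuits and the blocks. Along a further subsequence, $|\nabla u^k_i(x_k)|/|\nabla u^k_j(x_k)|$ has a finite positive limit whenever $i$ and $j$ lie in the same block.}

Let $\sum_{j\in I}\alpha_j\mu_j=0$ be the relation of a circuit $I$. It gives a relation among the normalized gradients in \eqref{dir}, with coefficients $\alpha_j|\nabla u^k_j(x_k)|$. Scale this coefficient vector to unit length and pass to a limit. We obtain a nontrivial relation among the $\nabla\varphi_{\pi(j)}(x)$, $j\in I$. As $f'(x)$ is surjective, $\pi(I)$ is dependent.

So $\pi$ maps the finite family of dependent sets injectively into itself, hence onto itself. It therefore permutes the circuits and the blocks. In particular $\pi(I)$ is a circuit, so the limit relation has no zero coefficient. This gives the assertion on ratios within a circuit, and hence within a block.

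\medskip
Fix $x_0\in\Omega\setminus N$. For a block $J$ and $x\in\inte B\setminus N$, put $\rho^k_J(x)=\max_{j\in J}|\nabla u^k_j(x)|$. By Claim 1, $\rho^k_J(x_0)>0$ for large $k$.

\claim{3}{Every neighborhood of $x_0$ contains an open ball $V\subset\Omega$ such that, for some $c\ge1$, all large $k$ and all blocks $J$,}
\begin{equation}\label{har}
c^{-1}\le\rho^k_J(x)/\rho^k_J(x_0)\le c\qquad(x\in V\setminus N).
\end{equation}

Say that $d$ is \textit{mixed at} $x$ if, for every block $J$, the numbers $\langle\nabla\varphi_j(x),d\rangle$, $j\in J$, include a positive and a negative one. Since $K_J$ is pointed and $\dim Z_J\ge2$, we have $K_J\cup(-K_J)\ne Z_J$. By \eqref{prod} and the surjectivity of $f'(x_0)$, some $d$ is mixed at $x_0$. Being mixed is an open condition on $(x,d)$, invariant under positive scaling of $d$. So for small $\tau>0$ there is a small ball $V$ around $x_0+\tau d$, with $\overline V\subset\Omega$, such that $x-x_0$ is mixed at both $x_0$ and $x$ for every $x\in\overline V$.

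If \eqref{har} fails for every $c$, there are a block $J$ and a subsequence of points $x_k\in V\setminus N$, converging in $\overline V$, along which the ratio tends to $0$ or $\infty$. For $z=x_0$ and $z=x_k$ put
$$M_k^\pm(z)=\max_{j\in J}\big(\pm\langle\nabla u^k_j(z),x_k-x_0\rangle\big).$$
Apply Claims 1 and 2 to $(x_k)$ and to the constant sequence $x_0$. The limit of $x_k-x_0$ is mixed at both limit points. Hence, along a subsequence, the four quotients $M^\pm_k(z)/\rho^k_J(z)$ have finite positive limits. By the monotonicity of the gradients of convex functions,
$$M^+_k(x_0)\le M^+_k(x_k),\qquad M^-_k(x_k)\le M^-_k(x_0).$$
The first inequality keeps the ratio away from $0$, and the second keeps it bounded. This contradiction proves the claim.

\medskip
Let $\bar x$ be the center of $V$. For $j$ in a block $J$, put $w^k_j=(u^k_j-u^k_j(\bar x))/\rho^k_J(x_0)$. By \eqref{har} these functions are $c$-Lipschitz on $V$. Along a subsequence they converge uniformly on $V$ to convex functions $w_j$, $j\in J_*$. For every block $J$, the mapping $w_J=(w_j)_{j\in J}$ takes values in $Z_J$ and is a uniform limit of piecewise linear $K_J$-functions.

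\claim{4}{There are a permutation $\pi$ as in Claim 2, constants $c_j>0$ and an open ball in $V$ on which $w_j-c_j\varphi_{\pi(j)}$ is constant for each $j\in J_*$.}

Let $V_0$ be the set of points of $V\setminus N$ at which all $w_j$ are differentiable. By \cite[Theorem 25.5]{Rock}, $V_0$ has full measure and the $\nabla w_j$ are continuous on it. By \cite[Theorem 24.5]{Rock}, $\nabla w^k_j(x)\to\nabla w_j(x)$ for $x\in V_0$. Claims 1 and 2, applied to the constant sequence $x$, together with \eqref{har}, give
\begin{equation}\label{grad}
\nabla w_j(x)=c_j(x)\nabla\varphi_{\pi_x(j)}(x),\qquad c_j(x)>0\qquad(j\in J_*,\ x\in V_0).
\end{equation}
The directions of $\nabla\varphi_1,\dots,\nabla\varphi_r$ are distinct and continuous on $V$. So, after shrinking $V$ to a ball around a point of $V_0$, all $\pi_x$ agree on $J_*$ with one of them, say $\pi$.

If $\sum_{j\in I}\alpha_j\mu_j=0$ is the relation of a circuit, then $\sum_{j\in I}\alpha_jw_j=0$. By \eqref{grad}, $\sum_{j\in I}\alpha_jc_j(x)\mu_{\pi(j)}=0$. Since $\pi(I)$ is a circuit, the ratios $c_i(x)/c_j(x)$ do not depend on $x$ for $i,j\in I$. The same then holds within each block.

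Take distinct $i,j$ in a block. Locally, $t_1=\varphi_{\pi(i)}$ and $t_2=\varphi_{\pi(j)}$ can be completed to a $C^2$ coordinate system $(t_1,\dots,t_n)$ ranging over a box. By \eqref{grad}, all partial derivatives of the locally Lipschitz function $w_i$ except the first vanish almost everywhere. So $w_i$ depends only on $t_1$, and $c_i=\partial w_i/\partial t_1$ is almost everywhere a function of $t_1$. Likewise $c_j$ is almost everywhere a function of $t_2$. Their ratio being constant, both are constant almost everywhere on the box. Treating the blocks in turn and integrating \eqref{grad} proves the claim.

\claim{5}{One has $f''(x)\in\Sep_n(K)$ for all $x\in B$.}

Work on the ball of Claim 4. For a block $J$, define $\Lambda:\R^J\to\R^{\pi(J)}$ by $(\Lambda z)_{\pi(j)}=z_j/c_j$. Then $f_{\pi(J)}-\Lambda w_J$ is constant. The derivative of $f_{\pi(J)}$ is onto $Z_{\pi(J)}$, so $Z_{\pi(J)}\subset\Lambda Z_J$. Since $\pi$ permutes the dependent sets, these spaces have the same dimension and are equal. Hence $\Lambda K_J=K_{\pi(J)}$.

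It follows that $f_{\pi(J)}$ is a uniform limit of piecewise linear $K_{\pi(J)}$-functions on the ball. By Lemmas~\ref{jump} and~\ref{sep}, its second derivatives there lie in $\Sep_n(K_{\pi(J)})$. As $\pi$ permutes the blocks, this holds for every block. For $j\notin J_*$, the form $\varphi_j''(x)$ is a sum of squares. By \eqref{prod}, $f''(x)\in\Sep_n(K)$ on the ball. Such balls occur arbitrarily close to each point of the dense set $\Omega\setminus N$. Since $f''$ is continuous and $\Sep_n(K)$ is closed, the claim follows.

\medskip
Composition with a linear mapping $\R^m\to\R^n$ sends $\Sep_n(K)$ into $\Sep_m(K)$. So Claim 5 and Lemma~\ref{sep} give (a).
\end{proof}

\begin{remark}
Claim 4 is a local relative of the known fact that order isomorphisms of many nonsimplicial cones are affine; see \cite{AS12}. Here the mappings $g_k$ need not be injective, and their order relations are known only approximately.
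\end{remark}

\begin{remark}
It is essential in Theorem~\ref{sol} that the cone is kept. The problem with objective $(\mu_j\circ f)_{j=1}^r$ and cone $\R^r_+$ has the same solution sets as (VP) and can always be approximated, at the price of a larger objective space. Also, the theorem concerns one objective $g$ that serves all constraint sets. It makes no assertion about a single fixed $D$.
\end{remark}

\begin{example}
Let $K\subset\R^q$ be any nonsimplicial proper polyhedral cone and $e\in\inte K$. By Lemma~\ref{alpp}, there is $Q\in\Pos_q(K)\setminus\Sep_q(K)$. For small $\eta>0$, the second derivative of
$$f(x)=x+Q(x)+\eta|x|^2e\qquad(x\in\R^q)$$
lies outside the closed cone $\Sep_q(K)$. Each $\mu\circ f$ with $\mu\in K^*\setminus\{0\}$ is strongly convex. The polynomial $\det f'(x)$ equals $1$ at the origin, so it is nonzero on a dense set. By Theorem~\ref{sol}, for each closed ball $B$ there is $\varepsilon>0$ with the following property: \textit{for every piecewise linear $K$-function $g$ on $B$, some line segment $D\subset B$ satisfies $d_H(\Sol(f,D),\Sol(g,D))>\varepsilon$.}

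For the cone of Example~\ref{ex1}, with $x=(x_0,x_1,x_2)$, one may take
$$f(x)=\big(x_0+x_1^2+x_2^2+\tfrac14|x|^2,\ \ x_1+x_1^2-x_2^2,\ \ x_2+2x_1x_2\big).$$
On each plane $x_0={\rm const}$, the test of that example gives $L_\Phi f=5\sqrt2-8<0$.
\end{example}

\end{document}
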